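# A Sharp Threshold for Approximate Cross Validation in Smoothing Spline Estimation of Skew Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smoothing parameter of a penalized likelihood spline is often chosen by approximate cross validation (ACV), which replaces each delete-one fit by a single Newton step. We determine when this is valid for the cubic spline estimator of a skew function, and equally for cubic spline logistic regression. The location, scale and symmetric density are known, the design density on a compact interval is bounded above and below, and the skew function is bounded away from zero and one and has a nonlinear logit. Let the search run over all bandwidths $h\ge h_n$, where $h_n\to0$. If $nh_n\to\infty$, ACV attains the smallest Kullback-Leibler loss in this range up to a factor $1+o_P(1)$, with no smoothness assumption. Otherwise there are analytic monotone skew functions for which ACV selects an inconsistent estimator. Exact delete-one cross validation has no such threshold: under the same conditions it is asymptotically optimal over all $h>0$.

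Key words and phrases: Approximate cross validation, Asymptotic optimality, Inconsistency, Skew-symmetric distribution, Smoothing spline.

JEL classification: C13, C14.

## 1. Introduction

Asymmetric data can often be described as a symmetric population observed through a selection mechanism. Extending the skew-normal distribution of Azzalini [3], Wang *et al.* [14] studied the skew-symmetric density $2\sigma^{-1}f(z)\pi(z)$, $z=(x-\mu)/\sigma$. Here $f$ is a symmetric pdf, and the skew function satisfies $0\le\pi\le1$ and $\pi(z)+\pi(-z)=1$. Chang *et al.* [5] estimated the logit of $\pi$ by an odd smoothing spline. They chose the smoothing parameter by approximate cross validation (ACV), taking one Newton step from the full fit towards each delete-one fit. On the basis of simulations, they concluded that nothing is lost relative to cross validation (CV) itself.

Approximations of this kind are standard for non-Gaussian splines; see Xiang and Wahba [17], Gu [8] and Wood [16]. The guarantee one would like is the one Li [10] proved for generalized cross validation in least squares smoothing, namely that the selected fit has asymptotically the smallest loss available. The existing guarantees are of a different kind. Beirami *et al.* [4] and Wilson *et al.* [15] showed that ACV is close to CV in parametric problems with uniform curvature, and the counterexamples of [15] concern non-smooth penalties. Rahnama Rad and Maleki [11] treated high-dimensional regression with a fixed penalty. For likelihood CV, the optimality theorem of van der Laan *et al.* [12] needs a growing validation sample, and Hall [9] showed that delete-one CV for kernel estimators can fail because of tails. Finally, Wahba and Wang [13] showed that generalized cross validation with Gaussian data has a minimum at zero only with exponentially small probability.

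In this article we settle the question for the cubic spline, with known $(\mu,\sigma,f)$ and under Condition A below. Suppose that the smallest bandwidth searched is $h_n\to0$. Then ACV is consistent for every such skew function if and only if $nh_n\to\infty$, and in that case it is optimal in Li's sense. The failure occurs in one dimension, with a smooth convex loss, a quadratic penalty and an analytic skew function, and its probability tends to one. It is caused by the Newton step, since exact CV is optimal without any restriction on the bandwidth.

The proofs combine the linearization of Cox and O'Sullivan [7] with local energy bounds that remain valid when a bandwidth contains only a bounded number of observations. The use of a random radius beyond which such bounds hold is borrowed from stochastic homogenization; see Armstrong and Smart [2]. Section 2 defines the estimator and the criteria, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Proofs are in the appendices.

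## 2. Method

As in the derivation of ACV in [5], we take $\mu$, $\sigma$ and $f$ as known. Put $Z=(X-\mu)/\sigma$. The law of $|Z|$ does not involve $\pi$, and $Y=1\{Z>0\}$ has conditional mean $\pi(|Z|)$. We map $|Z|$ increasingly to a variable $T\in[0,1]$. The map may be linear if $f$ has compact support. For any positive $f$ with cdf $F$, the choice $T=2F(|Z|)-1$ makes $T$ uniform. We observe independent copies $(T_i,Y_i)$, $i=1,\dots,n$, and write $p(t)=\mathrm E(Y\mid T=t)$.

Let $L(s)=e^s/(1+e^s)$, $g^*=L^{-1}(p)$ and $\ell(y,s)=\log(1+e^s)-ys$. We abbreviate $\ell(y,g(t))$ by $\ell(g)$. Odd functions in the second order Sobolev space correspond to $\mathcal W=\{g\in W_2[0,1]:g(0)=0\}$. Everything below also holds for $\mathcal W=W_2[0,1]$, which gives ordinary spline logistic regression.

**Condition A.** (i) $T$ has a density $\varrho$ with $0<\varrho_0\le\varrho\le\varrho_1<\infty$. (ii) $\epsilon\le p\le1-\epsilon$ for some $\epsilon>0$. (iii) $g^*$ is not almost everywhere equal to a linear function in $\mathcal W$.

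The estimator is
$$\hat g_h=\underset{g\in\mathcal W}{\arg\min}\left[\frac1n\sum_{i=1}^n\ell(Y_i,g(T_i))+\frac{h^4}{2}\int_0^1(g'')^2\right].\tag{1}$$
The equivalent bandwidth $h$ is proportional to $\lambda^{1/2}$ in the notation of [5]. Let $P$ and $P_n$ be the true and empirical laws, and put $H=P\ell(g^*)$ and $H_n=P_n\ell(g^*)$. The Kullback-Leibler distance from the true to the fitted skew-symmetric density is $\mathrm{KL}(g)=P\ell(g)-H$. The training loss is $\mathrm{TL}(h)=P_n\ell(\hat g_h)$.

Let $\hat g_h^{[i]}$ minimize (1) with the $i$th summand removed. This is the convention of [11, 15, 16]; in [5] the remaining sum is also rescaled by $n/(n-1)$. All these fits exist with probability tending to one. Exact cross validation uses
$$\mathrm{CV}(h)=\frac1n\sum_i\ell\big(Y_i,\hat g_h^{[i]}(T_i)\big).$$
One Newton step for the delete-one problem, started at $\hat g_h$, changes the value at $T_i$ by $-r_i\kappa_i$, where
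$$r_i=Y_i-L(\hat g_h(T_i)),\qquad \kappa_i=\sup_{0\ne u\in\mathcal W}\frac{u(T_i)^2}{\sum_{j\ne i}L'(\hat g_h(T_j))u(T_j)^2+nh^4\int(u'')^2}.$$
For $\gamma>0$ define
$$\mathrm{ACV}_\gamma(h)=\frac1n\sum_i\ell\big(Y_i,\hat g_h(T_i)-\gamma r_i\kappa_i\big),\qquad \mathrm{ACV}=\mathrm{ACV}_1.\tag{2}$$
Values $\gamma>1$ give the inflated step suggested in [16] as a protection against overfitting. By a minimizer of a criterion we mean any measurable choice whose value is within $1/n$ of the infimum.

## 3. Choosing the Smoothing Parameter

### 3.1 Approximate Cross Validation

We first show that ACV is optimal as long as the number of observations per bandwidth diverges, however slowly. The proof is in Appendix B.

**Theorem 1.** *Assume Condition A, and let $h_n\to0$ and $nh_n\to\infty$. If $\hat h$ minimizes ACV over $[h_n,\infty)$, then $\mathrm{KL}(\hat g_{\hat h})\to0$ and*
$$\frac{\mathrm{KL}(\hat g_{\hat h})}{\inf_{h\ge h_n}\mathrm{KL}(\hat g_h)}\to1$$
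*in probability. If $p$ is Hölder continuous of some positive order and $h_n=(\log n)/n$, the infimum may be taken over all $h>0$.*

No predictor has expected loss below $H$. The next theorem shows that ACV can nevertheless report less than $H/2$, and is then drawn to a fit that does not converge. The proof is in Appendix C.

**Theorem 2.** *Assume Condition A(i) and fix $\gamma>0$. There is $\epsilon_0>0$ such that for every $\epsilon\in(0,\epsilon_0]$ there is $\eta\in(0,1/4)$ with the following property. Suppose that*
$$\epsilon\le p\le1-\epsilon\ \text{ on }[0,1],\qquad p\ge1-2\epsilon\ \text{ on }[\eta,1].$$
*Put $a=\log(1/\epsilon)$, and let $h_n^\circ$ be nonrandom with $a^9\le nh_n^\circ\le2a^9$. Let $V$ be any criterion with $\mathrm{TL}\le V\le\mathrm{ACV}_\gamma$, and let $\hat h$ minimize $V$ over any set containing $h_n^\circ$. Then there is $c>0$ such that, with probability tending to one,*
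$$V(h_n^\circ)\le H/2\qquad\text{and}\qquad\int_0^1|L(\hat g_{\hat h})-p|\ge c.$$

Besides ACV and its inflated versions, the theorem covers the infinitesimal jackknife, whose step is shorter. It applies to a search over all $h>0$, and to a geometric grid of ratio at most two that passes through $[a^9/n,2a^9/n]$. Together the two theorems locate the threshold.

**Corollary 1.** *Assume Condition A(i), let $h_n\to0$, and let $\hat h$ minimize ACV over $[h_n,\infty)$. Then $\mathrm{KL}(\hat g_{\hat h})\to0$ in probability for every $p$ satisfying A(ii) and A(iii) if and only if $nh_n\to\infty$. When $nh_n\not\to\infty$, consistency fails for an analytic increasing skew function.*

Indeed, if $nh_n$ is bounded along a subsequence, choose $\epsilon\le\epsilon_0$ so that $a^9$ exceeds the bound. Then apply Theorem 2 and Pinsker's inequality to the skew function of Section 4.1.

### 3.2 Exact Cross Validation

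The threshold disappears when the delete-one fits are computed exactly. The proof is in Appendix D.

**Theorem 3.** *Assume Condition A. If $\hat h$ minimizes CV over $(0,\infty)$, then $\mathrm{KL}(\hat g_{\hat h})\to0$ and $\mathrm{KL}(\hat g_{\hat h})/\inf_{h>0}\mathrm{KL}(\hat g_h)\to1$ in probability.*

## 4. Examples

### 4.1 The Skew-Generalized Normal Family

Arellano-Valle *et al.* [1] introduced the skew function
$$\pi(z)=\Phi\big(\alpha_1z/\sqrt{1+\alpha_2z^2}\big).$$
Take $\alpha_1=\sqrt{\alpha_2}\,\Phi^{-1}(1-\epsilon)$. This function is analytic, and on $z\ge0$ it increases from $1/2$ towards $1-\epsilon$. When $\alpha_2$ is large it exceeds $1-2\epsilon$ outside a short interval, so its logit is not linear in $t$. For small $\epsilon$ and large $\alpha_2$, Theorems 2 and 3 therefore both apply. Unrestricted ACV is then inconsistent, while unrestricted CV is optimal.

### 4.2 A Single Bin

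The mechanism is visible in a bin of $N$ observations, exactly one of which has the rare label. An unpenalized constant fit gives that label probability $1/N$. Deleting the rare observation sends its fitted logit to $-\infty$, but one Newton step moves it only by $N/(N-1)$. Thus ACV charges this observation about $\log N+1$, whereas the true model charges about $\log(1/\epsilon)$. When $N$ is much smaller than $1/\epsilon$, the overfitted model appears better than the truth. Appendix C shows that the spline behaves in the same way.

## 5. Concluding Remarks

Under Condition A, a lower limit on the bandwidth is necessary for ACV to be reliable, and any limit with $nh_n\to\infty$ and $h_n\to0$ is sufficient. The limit $(\log n)/n$ needs no extra computation, and it loses nothing asymptotically for Hölder continuous skew functions.

The value of $\epsilon_0$ given by our proof is very small, and we have not determined the largest $\epsilon$ at which the failure occurs. We have also not treated estimated location and scale, penalties of other orders, or skew functions that approach zero or one.

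## Appendix A: Local Bounds for the Spline

Here we assume A(i) and A(ii). Positive constants $c,C$ may change from line to line. They depend only on $\epsilon,\varrho_0,\varrho_1$ unless stated otherwise.

Let $k$ be a power of two, $N=n/k$ and $h\le1/k$. We assume that $N\ge N_0$, a large constant. Stretch $[0,1]$ to $[0,k]$, put $x_i=kT_i$, and regard all functions as functions of $x$. Let $\nu_n$ put mass $1/N$ at each $(x_i,Y_i)$, let $\nu_n^{[i]}$ omit the $i$th point, and let $\nu=\mathrm E\nu_n$. For each label, $\nu$ has a density between $c$ and $C$. With $\beta=(hk)^4\le1$, define the energy on an interval $J$ by
$$\mathcal E(u;J)=m\{\ell(u)1_J\}+\frac\beta2\int_J(u'')^2.$$
The fits $\hat g_h$ and $\hat g_h^{[i]}$ minimize $\mathcal E(\cdot;[0,k])$ for $m=\nu_n$ and $m=\nu_n^{[i]}$. Let $g_h$ be the minimizer for $m=\nu$. Each minimizer $g$ satisfies
$$m[\{y-L(g)\}u]=\beta\int g''u'',\qquad u\in\mathcal W.\tag{3}$$

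The unit intervals $I$ with integer ends are called *cells*. Put $\|u\|_I^2=\int_I\{u^2+(u'')^2\}$ and $\|u\|^2=\sum_I\|u\|_I^2$, so that $\sup_I(|u|+|u'|)\le C\|u\|_I$. For cells $I,I'\subset J$, Taylor's formula gives
$$\|u\|_I^2\le C|J|^3\Big\{\|u\|_{I'}^2+\int_J(u'')^2\Big\}.\tag{4}$$

A cell is *good* if, for each label, each of its two end quarters has $\nu_n$-mass at least half its $\nu$-mass. These masses remain at least $c$ after one deletion. On a cell, $u$ is within $\{\int_I(u'')^2\}^{1/2}$ of a linear function $u_0$. On one end quarter, $u_0$ has constant sign and $|u_0|\ge\frac12\sup_I|u_0|$. Since $\ell(0,s)\ge s$ and $\ell(1,s)\ge-s$, on a good cell we have
$$\|u\|_I\le C\,m\{\ell(u)1_I\}+C\Big\{\int_I(u'')^2\Big\}^{1/2},\qquad \|u\|_I^2\le C\,m(u^21_I)+C\int_I(u'')^2.\tag{5}$$

We also need a comparison inequality. Let $J$ be an interval of cells with end cells $I_\pm$, and let $J^\circ$ be $J$ without them. If $J$ reaches $0$ or $k$, no end cell is used on that side. Let $\chi$ be a smooth cut-off that equals one on $J^\circ$ and zero outside $J$. Compare a minimizer $g$ with $(1-\chi)g+\chi\bar g$, for any $\bar g$ that keeps this function in $\mathcal W$. Since $\ell$ is convex and nonnegative,
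$$\mathcal E(g;J^\circ)\le\mathcal E(\bar g;J)+C\beta\sum_\pm\big(\|g\|_{I_\pm}^2+\|\bar g\|_{I_\pm}^2\big).\tag{6}$$

A *radius* is a power of two. Given a cell $I$, let $B_R$ consist of $I$ and the $R$ cells on each side, cut off at $0$ and $k$. Call $R$ *regular* if at most one twentieth of the cells of $B_{2R}$ are bad and $\nu_n(B_{2R})\le C_1R$, where $C_1$ is a large constant.

A radius $R\le k$ is irregular with probability at most $Ce^{-cNR}$. To see this, choose a twentieth of the cells and a deficient quarter and label in each, which can be done in at most $C^R$ ways. Then apply Chernoff's bound to their total mass, and also to $\nu_n(B_{2R})$.

Let $D_I$ be the least radius $D\ge R_0$ such that all radii in $[D,k]$ are regular, where $R_0$ is a large constant. Then $\Pr(D_I>R)\le Ce^{-cR}$. Let $\Omega_n$ be the event that the radius $k$ is regular for every $k$ with $n/k\ge N_0$. Its probability tends to one, and by (5) all fits exist on it. We work on $\Omega_n$, and expectations of quantities involving the sample fits are taken over $\Omega_n$.

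**Lemma 1.** *Let $g_1,g_2$ be any two, possibly equal, of $\hat g_h,\hat g_h^{[1]},\dots,\hat g_h^{[n]}$.*

*(a) For every radius $R\ge D_I$, $\mathcal E(g_1;B_R)\le C\min(R,k)$.*

*(b) Let $\beta\ge\beta_0>0$, and let $C$ depend also on $\beta_0$. For $m=\nu_n$ or $\nu_n^{[i]}$, put*
$$\omega=\int_0^1L'(g_1+s(g_2-g_1))\,ds,\qquad \tilde Q(u;J)=m(\omega u^21_J)+\beta\int_J(u'')^2.$$
*Then $\|g_1\|_I\le CD_I^2$, $\|g_h\|_I\le C$, and $\|u\|_I^2\le CD_I^3\,\tilde Q(u;B_{2D_I})$ for all $u$.*

*Proof.* Write $E(R)=\mathcal E(g_1;B_R)$. Comparison with zero gives $E(R)\le k\log2$, which settles $R\ge k$. Let $R$ be regular. Each side of $B_{2R}\setminus B_R$ either reaches the boundary or contains at least $R/2$ good cells. In the latter case one of these has energy at most $2E(2R)/R$, and we use it as an end cell. Then (5) and (6) with $\bar g=0$ give
$$E(R)\le C_2R+C_2\{1+E(2R)/R\}^2\tag{7}$$
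for a constant $C_2\ge C_1\ge1$. Take $R_0\ge(1+4C_2)^2$. Then $E(2R)\le4C_2R$ implies $E(R)\le2C_2R$, and (a) follows by downward induction.

By (a), some good cell $I'\subset B_{2D_I}$ has energy at most $C$ for both fits. By (5), both fits have norm at most $C$ on $I'$, so $\omega\ge c$ there. Now (4) and (5) give the claims about $g_1$ and $\tilde Q$. For $m=\nu$ every cell is good, and the same proof applies with $D_I=R_0$. □

**Lemma 2.** *Divide $[0,1]$ into equal intervals $I$ of length of order $1/n$. Call $\Xi_I$ local if it depends only on the observations within a fixed number of intervals of $I$, and is bounded by a fixed polynomial in their number. Then $n^{-1}\sum_I(\Xi_I-\mathrm E\Xi_I)\to0$ in probability. The same holds if $\Xi_I$ can be approximated in $L^1$ by local variables, uniformly in $I$ and $n$.*

*Proof.* For local variables, resampling one observation changes the sum by an amount with bounded second moment. The Efron–Stein inequality bounds the variance of the sum by $Cn$. The extension follows from Markov's inequality. □

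When $N$ is bounded, Lemma 2 applies to local variables multiplied by powers of $D_I$. They are approximated by inspecting only the radii below a large constant.

**Lemma 3.** *(a) For every $c_1>0$ there is $c_2>0$ such that, with probability tending to one, every $h>0$ with $\mathrm{TL}(h)\le H-c_1$ satisfies $\int_0^1|L(\hat g_h)-p|\ge c_2$.*

*(b) For every $N_1$ there is $c_1>0$ such that, with probability tending to one, $\mathrm{TL}(h)\le H-c_1$ for all $h\le N_1/n$.*

*Proof.* We work on $[0,1]$. For small $\xi>0$, take a smooth $\bar g\in\mathcal W$ with $|\bar g|\le\log(1/\epsilon)$ and $\int|\bar g-g^*|\le\xi^3$.

(a) Suppose that $\int|L(\hat g_h)-p|\le\xi^3$. Then the set $\{|\hat g_h-\bar g|>\xi\}$ has measure at most $C\xi^2$. Consider the gap to the right of each $T_i$. By Lemma 2, at most $C\xi n$ gaps are shorter than $\xi/n$. Hence the above set fills more than half of at most $C\xi n$ gaps.

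On each other gap, $\hat g_h$ is a cubic by (3), and $\bar g$ varies by at most $\xi$ because the largest gap tends to zero. By Remez's inequality, a cubic bounded by one on half of an interval is bounded by an absolute constant on all of it. Thus $|\hat g_h(T_i)-\bar g(T_i)|\le C\xi$ for these gaps. Since $\ell$ is nonnegative and 1-Lipschitz, $\mathrm{TL}(h)\ge P_n\ell(\bar g)-C\xi\ge H-C'\xi$. The exceptional events do not depend on $h$, so it suffices to choose $\xi<c_1/C'$.

(b) By Lemma 2, at least $cn$ design points are at distance more than $2/n$ from zero and from all the others. At each of them, add to $\bar g$ a smooth bump of radius $1/n$ and height $s\le1$, signed towards the label. The objective in (1) is then at most $H+C\xi^3-cs+CN_1^4s^2+o_P(1)$. Choose $s$ and then $\xi$ small. □

## Appendix B: Proof of Theorem 1

Put $b_h=\mathrm{KL}(g_h)$ and $\mathcal R_k=b_{1/k}+k/n$.

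**Lemma 4.** *Let $V$ be CV or ACV, and let $\xi>0$. Outside a subset of $\Omega_n$ of probability at most $C_\xi\{(n\mathcal R_k)^{-1}+N^{-1/4}\}$, every $h\in[1/(2k),1/k]$ satisfies*
$$|V(h)-H_n-\mathrm{KL}(\hat g_h)|\le\xi\mathcal R_k,\qquad c\mathcal R_k\le\mathrm{KL}(\hat g_h)\le C\mathcal R_k.$$

*Proof.* Suprema over $h$ refer to this range, in which $1/16\le\beta\le1$. The symbol $\Gamma_I$ denotes a random variable that is at least one, does not depend on $h$, and has all moments bounded uniformly in $n,k,I$.

*Step 1: the linearized fit.* Put $p_h=L(g_h)$, $w=L'(g_h)$ and
$$Q(u,v)=\nu(wuv)+\beta\int u''v''.$$
By Lemma 1, $Q(u,u)\asymp\|u\|^2$. Suppose that $Q(u,\cdot)=\sum_IF_I$, where the linear functionals $F_I$ satisfy $|F_I(v)|\le a_I\|v\|_I$. Then
$$\|u\|_I\le C\sum_{I'}e^{-c\,\mathrm{dist}(I,I')}a_{I'}.\tag{8}$$
This is the argument of Combes and Thomas [6]. By linearity, consider one source cell $I'$, containing a point $x_0$. Take $v=e^{2\phi}u$ with $\phi(x)=c\{1+(x-x_0)^2\}^{1/2}$. For small $c$, the terms containing $\phi'$ or $\phi''$ are absorbed, and
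$$\sum_I\Big(\inf_Ie^{2\phi}\Big)\|u\|_I^2\le CQ(u,v)\le Ca_{I'}\|u\|_{I'},$$
which gives (8).

Define $K_x\in\mathcal W$ by $Q(K_x,u)=u(x)$. By (8), $\|K_x\|_I\le Ce^{-c\,\mathrm{dist}(x,I)}$. Since $|u(x)-u(x')|\le C|x-x'|\,\|u\|$, the function $K_x(x)=Q(K_x,K_x)$ is bounded and Lipschitz.

Let $\delta_I$ be the supremum of $|(\nu_n-\nu)(J\times\{y\})|$ over intervals $J\subset I$ and labels $y$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given the count in the cell, and binomial moment bounds give $\delta_I\le\Gamma_IN^{-1/2}$. Integration by parts gives
$$|(\nu_n-\nu)(\phi1_I)|\le C\delta_I\max_y\sup_I(|\phi|+|\phi'|).\tag{9}$$
Put $S(u)=(\nu_n-\nu)\{(y-p_h)u\}$, and define $U$ by $Q(U,\cdot)=S$. By (8) and (9), $\|U\|_I\le\Gamma_IN^{-1/2}$.

*Step 2: the linearization error.* Write $\hat g=\hat g_h$, $\Delta=\hat g-g_h$ and $v=\Delta-U$. By Lemma 1, one choice of $\Gamma_I$ satisfies both $\|v\|_I\le\Gamma_I$ and $\delta_I+\|U\|_I\le\Gamma_IN^{-1/2}$. Subtracting the equations for $g_h$ and $U$ from that for $\hat g$ gives
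$$\nu_n[\{L(\hat g)-L(g_h+U)\}v]+\beta\int(v'')^2=\nu(wUv)-\nu_n[\{L(g_h+U)-p_h\}v].$$
Every cell contributes a nonnegative amount to the left side.

Call a cell *ordinary* if $\Gamma_I\le N^{1/16}$. An ordinary cell is good, and $g_h+U$ is bounded on it. For bounded $s$ we have $\{L(s+t)-L(s)\}t\ge ct^2/(1+|t|)$. By (5), an ordinary cell therefore contributes at least $cN^{-1/16}\|v\|_I^2$ to the left side. By (9) and Taylor's formula, it contributes at most $CN^{-7/8}\|v\|_I$ to the right side.

On the other cells, we bound $\|v\|_I^2$ and the right side by a power of $\Gamma_I$. Their expected contribution is at most $C_qkN^{-q}$ for every $q$. Young's inequality now gives
$$\mathrm E\sup_h\|v\|^2\le CkN^{-3/2},\qquad \mathrm E\sup_h\|\Delta\|^2\le Ck/N.\tag{10}$$

Write $X\doteq X'$ if $\mathrm E\sup_h|X-X'|\le CkN^{-5/4}$, and put $S_1=(\nu_n-\nu)\{\ell(g_h)-\ell(g^*)\}$. Then
$$k\{\mathrm{TL}(h)-H_n-\mathrm{KL}(\hat g)\}=S_1-S(\Delta)+(\nu_n-\nu)\phi,$$
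where $\phi=\ell(\hat g)-\ell(g_h)+(y-p_h)\Delta$. On each cell, $|\phi|+|\phi'|\le C\|\Delta\|_I^2$. So $(\nu_n-\nu)\phi\doteq0$, by (9), (10) and the same division of the cells. Also $|S(v)|\le C(\sum_I\delta_I^2)^{1/2}\|v\|$, so $S(v)\doteq0$. Hence
$$k\{\mathrm{TL}(h)-H_n-\mathrm{KL}(\hat g)\}\doteq S_1-S(U).\tag{11}$$

*Step 3: the deletion term.* Take the form $\tilde Q$ of Lemma 1 on $[0,k]$, with $m=\nu_n^{[i]}$ and $g_1=\hat g$. Take $g_2=\hat g$ for ACV and $g_2=\hat g_h^{[i]}$ for CV. Let $G_i$ represent evaluation at $x_i$ for this form. In both cases the deleted prediction is $\hat g(x_i)-r_iG_i(x_i)/N$. For CV this holds because subtracting the two equations (3) gives $g_2-g_1=-r_iG_i/N$. As $G_i(x_i)\ge0$, we have $V\ge\mathrm{TL}$. This last conclusion is valid for every $h>0$.

For $x_i\in I$, Lemma 1 gives $G_i(x_i)\le CD_I^3$ and $\|G_i\|_{I'}\le C(D_ID_{I'})^{3/2}$. The definitions of $G_i$ and $K_{x_i}$ give
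$$G_i(x_i)-K_{x_i}(x_i)=\nu(wG_iK_{x_i})-\nu_n^{[i]}(\omega G_iK_{x_i}).$$
Use (9), the decay of $K_{x_i}$, and $|\omega-w|\le C(|\Delta|+|G_i|/N)$. The right side is then bounded in absolute value by
$$\Gamma_I\sum_{I'}e^{-c\,\mathrm{dist}(I,I')}\Gamma_{I'}\big(N^{-1/2}+\|\Delta\|_{I'}\big).$$
The $i$th term of $V$ exceeds the $i$th training loss by $r_i^2G_i(x_i)/N+O(D_I^6/N^2)$. Moreover $r_i^2=\{Y_i-p_h(x_i)\}^2+O(\|\Delta\|_I)$. Sum over $i$, apply the Cauchy–Schwarz inequality and (10), and replace $\nu_n$ by $\nu$ using (9). This gives
$$k\{V(h)-\mathrm{TL}(h)\}\doteq\tau,\qquad \tau=N^{-1}\nu\{(y-p_h)^2K_x(x)\}.\tag{12}$$

*Step 4: fluctuations.* We have $U=N^{-1}\sum_i(\zeta_i-\mathrm E\zeta_i)$, where $\zeta_i=\{Y_i-p_h(x_i)\}K_{x_i}$. Here $\|\zeta_i\|\le C$ and $\mathrm EQ(\zeta_i,u)^2\le C\|u\|^2/k$. In particular $\|\mathrm E\zeta_i\|^2\le C/k$, and so
$$\mathrm ES(U)=\mathrm EQ(U,U)=\tau+O(1/N).$$
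For $x\in[1/4,k-1/4]$, take a smooth bump $\phi$ of radius $1/4$ with $\phi(x)=1$. Integration by parts gives $1=Q(K_x,\phi)\le C(\int K_x^2)^{1/2}$. Hence $\mathrm E\nu(w^2U^2)\ge ck/N-C/N$.

The covariance operator of $\zeta_i$ has norm at most $C/k$ and trace at most $C$. Separating diagonal and off-diagonal terms shows that any bounded quadratic form in $U$ has variance at most
$$CN^{-4}(n^2/k+n)\le Ck/N^2.$$
This remains true if $y-p_h$ is replaced by another bounded multiplier, and for mixed bilinear forms by polarization. Also, $(\nu_n-\nu)\phi$ has variance at most $\nu(\phi^2)/N$.

Let a dot denote the derivative in $\beta$, which exists by the implicit function theorem. From (3),
$$Q(\dot g_h,u)=\beta^{-1}\nu\{(p_h-p)u\}.$$
Since $g_h$ and $g^*$ are bounded, $\nu\{(p_h-p)^2\}\asymp\nu\{(g_h-g^*)^2\}\asymp kb_h$. Thus $\|\dot g_h\|^2\le Ckb_h$, and (8) gives $\|\dot g_h\|_I\le C$. It follows that $\dot Q$ is a bounded form and $|\dot b_h|\le Cb_h$. In particular $b_h\asymp b_{1/k}$.

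Consider $S_1$ together with
$$S_2=\nu\{(p_h-p)wU\},\qquad S_3=S(U)-\mathrm ES(U),\qquad S_4=\nu(w^2U^2)-\mathrm E\nu(w^2U^2).$$
The variables $S_1,S_2$ and their derivatives have the form $(\nu_n-\nu)\phi$ with $\nu(\phi^2)\le Ckb_h$. The variables $S_3,S_4$ and their derivatives are centered bilinear forms of the kind just bounded. All of them therefore have variance at most $Ck^2\mathcal R_k/n$. Integrating the derivatives over $\beta$ gives
$$\mathrm E\sup_hS_j^2\le Ck^2\mathcal R_k/n,\qquad j=1,\dots,4.\tag{13}$$

*Step 5: conclusion.* By (11) and (12),
$$k\{V(h)-H_n-\mathrm{KL}(\hat g)\}\doteq S_1-S_3+O(1/N).$$
Next, $L(\hat g)-p=p_h-p+wU+O(|v|+U^2)$. Pinsker's inequality gives
$$k\,\mathrm{KL}(\hat g)\ge\nu\{(p_h-p)^2\}+2S_2+S_4+\mathrm E\nu(w^2U^2)-C\|v\|^2-C\sum_I\|U\|_I^4,$$
and the last two terms are $\doteq0$. In the other direction,
$$k\,\mathrm{KL}(\hat g)\le\nu\{(\hat g-g^*)^2\}/8\le C\{kb_h+S(U)+\|v\|^2\}.$$
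Note that $k/N\le k\mathcal R_k$ and $1/N=k\mathcal R_k/(n\mathcal R_k)$. The lemma follows from (13) and Markov's inequality. □

*Proof of Theorem 1.* If $b_h=0$, then (3) forces $g_h=g^*$ to be linear. Hence $b_{1/k}>0$ for every $k$. Since $n\mathcal R_k\ge k$, dominated convergence gives $\sum_k(n\mathcal R_k)^{-1}\to0$, where the sum is over powers of two. Also $b_h\to0$ as $h\to0$, because $\mathcal W$ is dense in $L^1$. Summing Lemma 4 over $k$, for every $\xi>0$ and $N_1\ge N_0$ we obtain
$$\limsup_n\Pr\left\{\sup_{N_1/n\le h\le1}\frac{|V(h)-H_n-\mathrm{KL}(\hat g_h)|+1/n}{\mathrm{KL}(\hat g_h)}>\xi\right\}\le C_\xi N_1^{-1/4}.\tag{14}$$
Moreover, $\inf_{h_n\le h\le1}\mathrm{KL}(\hat g_h)\to0$ in probability.

For $h\ge1$, comparison with zero and (5) place all the fits in a fixed compact subset of $C[0,1]$. By the uniform law of large numbers, $\mathrm{TL}(h)-H_n-\mathrm{KL}(\hat g_h)\to0$ uniformly over this range. The function TL is nondecreasing, and $\mathrm{KL}(\hat g_1)\ge cb_1$ by Lemma 4. So $V(h)-H_n$ and $\mathrm{KL}(\hat g_h)$ both stay above a positive constant for $h\ge1$, with probability tending to one. The first assertion now follows from (14), letting $N_1\to\infty$.

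If $p$ is Hölder continuous, compare $g_h$ with a version of $g^*$ mollified at scale $h^{1/2}$ and cut off near zero. This gives $b_h=O(h^s)$ for some $s>0$, so the smallest loss is $O_P(n^{-s'})$ for some $s'>0$. On the other hand, Lemma 4 gives $\mathrm{KL}(\hat g_h)\ge c/\log n$ for $N_1/n\le h\le(\log n)/n$, outside an event of probability $CN_1^{-1/4}+o(1)$. Lemma 3 gives a constant lower bound for $h\le N_1/n$. This proves the second assertion. □

## Appendix C: Proof of Theorem 2

Exchange the labels, so that $\epsilon\le p\le2\epsilon$ on $[\eta,1]$. Call the label 1 *rare* and the label 0 *common*. In this appendix $c$ and $C$ do not depend on $\epsilon$ or $\eta$, and $a$ is large. Bounds on sums over the sample hold with probability tending to one.

Take $h=h_n^\circ$, $k=\lfloor(nh^4)^{-1/3}\rfloor$ and $M=n/k\asymp a^{12}$, and stretch $[0,1]$ to $[0,k]$. We now give each observation mass one. The fit $g=\hat g_h$ then minimizes
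$$\mathcal E(u;[0,k])=\sum_i\ell(Y_i,u(x_i))+\frac\beta2\int(u'')^2,\qquad \beta=nh^4k^3\in[1/2,1].$$
Relations (3), (4) and (6) still hold. On $[\eta k,k]$, common points have intensity of order $M$ and rare points have intensity of order $M\epsilon$.

*Step 1: the total energy.* Call a rare point *isolated* if no other rare point is within distance $2a$. In $[2\eta k,k]$, the expected number of non-isolated rare points is at most $CaM\epsilon^2n$.

Let $\psi$ be $(a-\log M-|x|)_+$ mollified at unit scale, so that $\int(\psi'')^2\le C$. Take a function equal to $0$ on $[0,\eta k]$ that decreases smoothly to $-a$ over the next unit interval and then stays there. Add $\psi(x-x_i)$ for every isolated rare point in $[2\eta k,k]$.

For this competitor, each such point has loss at most $\log M+C$. Every other rare point, and every point in $[0,2\eta k]$, has loss at most $a+1$. A common point at $x>2\eta k$ has loss at most $\epsilon+CM^{-1}\sum_ie^{-|x-x_i|}$, where the sum is over the added spikes within distance $a$. Taking expectations and applying Lemma 2, for $\eta\le\epsilon/a$ we get
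$$\mathcal E(g;[0,k])\le C\epsilon n\log a.\tag{15}$$

*Step 2: local bounds.* Call a cell an *anchor* if it has a rare point in its central quarter and at least two common points in each end quarter. A linear function that is bounded below at the rare point and above at the common points is bounded on the cell. Thus $\|u\|_I\le C\{1+\mathcal E(u;I)\}$ on an anchor. The second inequality in (5) also holds there, even after one deletion.

Group the cells into *blocks* of $l=\lceil C_0/(M\epsilon)\rceil$ cells, where $C_0$ is a large constant. Call a block *interior* if it meets $[2\eta k,(1-\eta)k]$. Around an interior block, define $B_R$ as before with blocks in place of cells, for radii up to a radius $R_n\asymp n^{3/4}$. For large $n$, all of $B_{2R_n}$ lies strictly inside $[\eta k,k]$.

Call $R$ regular if at most one twentieth of the blocks in $B_{2R}$ lack an anchor and $\mathcal E(-a;B_{2R})\le C_1aR$. An irregular radius has probability at most $Ce^{-cR}$. Indeed, a block without an anchor either has no rare point in any central quarter, or has an end quarter with at most one common point. For $s$ given blocks all of one type, the probability is at most $e^{-cC_0s}$ or $(2l)^se^{-cMs}$, respectively. The energy condition follows from Chernoff's bound, since the constant $-a$ has loss at most $a+1$ at a rare point and $\epsilon$ at a common point.

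In particular, with probability tending to one, $R_n$ is regular for all interior blocks. Apply (6) with $\bar g=-a$ and with anchors as end cells. As in (7), every regular $R$ satisfies
$$E(R)\le C_2aR+C_2\{a+E(2R)/R\}^2.$$
Since $E(2R_n)\le n\log2$, this gives $E(R_n)\le2C_2aR_n$ for large $n$. The downward induction continues as long as $R\ge(1+4C_2)^2a$.

Let $D$ be the least radius of at least this size such that all radii in $[D,R_n]$ are regular. Then $E(D)\le CaD$, and $\Pr(D>R)\le Ce^{-cR}$ for $R\ge Ca$. Some anchor in $B_D$ has energy at most $Ca$, so $L'(g)\ge e^{-Ca}$ on it. By (4) and $l\le e^a$, every point of the block satisfies
$$\kappa_i\le e^{Ca}D^3.\tag{16}$$

Call an interior block *typical* if two conditions hold. First, $D\le a^{9/8}$. Second, every interval $J$ of length at least $a^{-4}$ in the block and its two neighbours contains at least $cM|J|$ common points and at most $CM|J|$ points. By Chernoff's bound on a grid of mesh $a^{-4}/3$, a block is atypical with probability at most $C\exp(-ca^{9/8})$. By (16), Hölder's inequality and Lemma 2, the sum of $\kappa_i$ over atypical interior blocks is at most $\epsilon n$.

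For the points outside the interior blocks, apply Lemma 1 with a power of two $k'$ such that $n/k'$ is within a factor two above $\max(N_0,2a^9)$. This gives $\kappa_i\le C(\epsilon)D_I^3$, where $C(\epsilon)$ does not depend on $\eta$. By Lemma 2, the sum of these $\kappa_i$ is at most $C'(\epsilon)\eta n$. We choose $\eta$ so small that this is at most $\epsilon n$.

*Step 3: common points in a typical block.* The block and its neighbours have energy at most $a^{9/4}$. Let $x$ be within distance $2a$ of the block. On $[x-1,x+1]$, $g$ is within $Ca^{9/8}$ of its tangent at $x$. Also $g\le a^{9/4}$ at the common points near both ends of this interval. Hence
$$|g'|\le C\big[a^{9/4}+\max\{0,-g(x)\}\big]\quad\text{on }[x-1,x+1].\tag{17}$$
If $g(x)>1$, then $g\ge0$ on an interval of length $a^{-3}$. That interval contains at least $ca^9$ common points, each with loss at least $\log2$, which contradicts the energy bound. Therefore $g(x)\le1$.

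Let $x_i$ be a common point of the block, so that $|r_i|\le e^{g(x_i)}$. If $g(x_i)\le-a^2$, then $|r_i|\kappa_i\le1$ by (16). Otherwise, (17) gives $L'(g)\ge ce^{g(x_i)}$ on the interval of length $a^{-3}$ centered at $x_i$. Each end quarter of this interval has at least $ca^9$ points. The rescaled form of (5) gives
$$\kappa_i\le Ca^{-9}\big(e^{-g(x_i)}+1\big),$$
so again $|r_i|\kappa_i\le1$. Since $\ell(0,s+\gamma)\le e^\gamma\ell(0,s)$, the $i$th term of $\mathrm{ACV}_\gamma$ is at most $e^\gamma$ times the $i$th training loss.

*Step 4: rare points in a typical block.* For such a point $x_i$, put
$$e_i=1+\int_{|x-x_i|\le a}(g'')^2\le Ca^{9/4},\qquad d=C_3e_i^{1/3},\qquad s=\frac{e_i^{-1/3}}{\log M},$$
where $C_3$ is a large constant. Then $a^{-1}\le s\le1\le d\le a/4$.

Use (3) with a bump $0\le\chi\le1$ of radius $d$ such that $\chi(x_i)=1$ and $\int(\chi'')^2\le Cd^{-3}$. Its right side is at most $C(e_i/d^3)^{1/2}\le1/4$ in absolute value. Thus $\sum_jL(g(x_j))\chi(x_j)\ge3/4$. Points with $g(x_j)<-2\log M$ contribute at most $Cd/M\le1/4$. So the set $\mathcal J$ of indices with $|x_j-x_i|\le d$ and $g(x_j)\ge-2\log M$ satisfies
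$$\sum_{j\in\mathcal J}L(g(x_j))\ge1/2.\tag{18}$$

Let $j\in\mathcal J$. Within distance $e_i^{-1/3}$ of $x_j$, the function $g$ is within one of its tangent at $x_j$, and $g\le1$. Hence $|g'(x_j)|\le Ce_i^{1/3}\log M$. It follows that $|g-g(x_j)|\le C$ and $L'(g)\ge cL(g(x_j))$ on $[x_j-s,x_j+s]$. Apply the rescaled form of (5) on this interval and extrapolate to $x_i$. For every $u$,
$$u(x_i)^2\le\frac{C(d/s)^2}{Ms}\sum_{t\ne i,\ |x_t-x_j|\le s}u(x_t)^2+Cd^3\int(u'')^2.$$
Average this over $j\in\mathcal J$ with weights proportional to $L(g(x_j))$. Each $x_t$ is within distance $s$ of at most $CMs$ points. By (18),
$$u(x_i)^2\le C(d/s)^2\sum_{t\ne i}L'(g(x_t))u(x_t)^2+Cd^3\int(u'')^2.$$
Consequently,
$$\kappa_i\le Ce_i^{4/3}(\log M)^2\le Ca^{3/4}(\log a)^2e_i.\tag{19}$$

The intervals defining $e_i$ are disjoint for isolated points. The non-isolated points number at most $CaM\epsilon^2n$, and each has $e_i\le Ca^{9/4}$. By (15), therefore, $\sum e_i\le C\epsilon n\log a$.

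*Step 5: conclusion.* Every term of $\mathrm{ACV}_\gamma$ exceeds the corresponding training loss by at most $\gamma\kappa_i$. Use this for all points except those of Step 3. Combining (15), Steps 2 and 3, and (19), we obtain
$$\mathrm{ACV}_\gamma(h_n^\circ)\le C_\gamma\,\epsilon\,a^{3/4}(\log a)^3.$$
On the other hand, $H\ge c\epsilon a$. For large $a$, it follows that $V(h_n^\circ)\le H/2$. Then $\mathrm{TL}(\hat h)\le V(\hat h)\le H/2+1/n$, and Lemma 3(a) completes the proof. □

## Appendix D: Proof of Theorem 3

We show that for every $N_1\ge N_0$ there is $c>0$ such that
$$\Pr\Big\{\inf_{h\le N_1/n}\mathrm{CV}(h)\ge H+c\Big\}\to1.\tag{20}$$
By Lemma 3, $\mathrm{KL}(\hat g_h)$ is also bounded below on this range. The theorem then follows from (14) and the treatment of $h\ge1$ in Appendix B, by letting $N_1\to\infty$.

Return to the notation of Appendix A, with $k$ chosen so that $N_1\le N<2N_1$. It suffices to consider $0<\beta\le1$. Constants may now depend on $N_1$.

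*Step 1: small $\beta$.* Remove the $i$th observation and consider the reduced sample, with zero counted as an additional site. Fix a large radius $R_1$. Call a cell $I$ *tame* if every radius $R\in[R_1,k]$ is regular for the reduced sample, and no gap between sites that meets $B_{2R}$ is shorter than $R^{-2}$. A cell is tame with probability at least $1-C/R_1$.

Put $A=\log(1/\beta)\ge1$. Let $\bar g$ equal $0$ at zero and $A(2Y_j-1)$ at $x_j$, $j\ne i$. Interpolate by cubics with zero slope at the sites, and extend by a constant after the last site. Each loss of $\bar g$ is at most $\beta$, and a gap of length $t$ contributes at most $CA^2t^{-3}$ to $\int(\bar g'')^2$. Around a tame cell, therefore, $\mathcal E(\bar g;B_{2R})\le C\beta A^2R^7$.

Let $g=\hat g_h^{[i]}$ and $E(R)=\mathcal E(g;B_R)$. By the proof of Lemma 1(a), each side of $B_{2R}\setminus B_R$ that does not reach the boundary has at least $R/4$ good cells with energy at most $C$. On these cells, (5) gives $\beta\|g\|_{I'}^2\le C\mathcal E(g;I')$. Choosing those of least energy as end cells in (6),
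$$E(R)\le C\beta A^2R^7+CE(2R)/R.$$
Also $E(k)\le\mathcal E(\bar g;[0,k])$. Take $R_1$ so large that $C/R_1\le2^{-8}$ and iterate. With constants now depending on $R_1$, we get $E(R_1)\le C\beta A^2$.

For small $\beta$, it follows that $(2Y_j-1)g(x_j)\ge A/2$ at every point of the reduced sample in $I$. By (4) and (5), it also follows that $|g'|\le CA$ on $I$. Hence there is $t_0>0$, not depending on $\beta$, with the following property. If $x_i$ lies in a tame cell, within distance $t_0$ of a point of that cell with the opposite label, then $\ell(Y_i,g(x_i))\ge A/4$.

This event does not involve $\beta$. It has probability at least $c$, because $(x_i,Y_i)$ is independent of the reduced sample and a cell is tame and nonempty with probability at least $c$. It is approximated by local events on inspecting only bounded radii. By Lemma 2, with probability tending to one, $\mathrm{CV}(h)\ge cA\ge1$ simultaneously for all $\beta\le\beta_0$, where $\beta_0$ is a small constant. Since $H\le\log2$, this proves (20) in this range.

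*Step 2: $\beta_0\le\beta\le1$.* Put $\bar\ell=\min(\ell,3/\epsilon)$. For every $u$,
$$P\bar\ell(u)\ge H+2P\{L(u)-p\}^2.\tag{21}$$
Indeed, at a design point where neither label is truncated this is Pinsker's inequality. At any other point the conditional expected loss is at least three.

Fix a large radius $R$, and a finite grid in $[\beta_0,1]$ of mesh $R^{-2}$. Given $\beta$, let $\beta'$ be the nearest grid point. For $x_i\in I$, let $g_1=\hat g_h^{[i]}$. Let $g_2$ be the fit with parameter $\beta'$ that uses only the observations in $B_{4R}$ other than the $i$th. Set any fit equal to zero when it does not exist. We claim that
$$|\bar\ell(Y_i,g_1(x_i))-\bar\ell(Y_i,g_2(x_i))|\le CD_I^{3/2}R^{-1/2}.\tag{22}$$

This is trivial if $R<2D_I$, so suppose $R\ge2D_I$. The total energy of $g_2$ is at most $2C_1R$. The induction in Lemma 1 therefore applies to $g_2$ from radius $4R$ downwards, and so does the proof of Lemma 1(b).

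Put $u=g_1-g_2$. Subtract the two equations (3) and test with $\chi u$. Here $\chi$ is a cut-off as in (6), with $J\subset B_{4R}$, whose end cells are good cells on which both fits have norm at most $C$. Since $|\beta-\beta'|\le R^{-2}$ and both fits have energy at most $CR$ on $B_{4R}$,
$$\tilde Q(u;J^\circ)\le C\sum_\pm\|u\|_{I_\pm}^2+C/R.$$
Taking the end cells in $B_{4R}\setminus B_{2R}$ gives $\tilde Q(u;B_{2R})\le C$. Each side of $B_{2R}\setminus B_R$ that does not reach the boundary has at least $R/4$ admissible end cells. On one of them, (5) gives $\|u\|_{I'}^2\le C\tilde Q(u;I')\le C/R$. A second application yields $\tilde Q(u;B_R)\le C/R$, and Lemma 1(b) proves (22).

For each grid point, the sum of $\bar\ell(Y_i,g_2(x_i))$ over a cell is a local variable. By Lemma 2 and (22), uniformly in $\beta\in[\beta_0,1]$,
$$\mathrm{CV}(h)\ge\mathrm E\,\bar\ell(Y_1,g_2(x_1))-CR^{-1/2}-o_P(1).$$
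Apply (22) once more, with $\beta=\beta'$. Up to $CR^{-1/2}+o(1)$, the expectation equals $\mathrm E\,P\bar\ell(\hat g^{[1]})$, where $\hat g^{[1]}$ is the delete-one fit with parameter $\beta'$. This is an ordinary fit to $n-1$ observations at a bandwidth $O(1/n)$. By (21) and Lemma 3, the last expectation is at least $H+c-o(1)$, with $c$ independent of $R$. Taking $R$ large proves (20). □
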